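# Carried-over stock in a multi channel distribution system: When the static Nash equilibrium is subgame perfect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inventory competition between a manufacturer and her retailers is usually reduced to a one-period game. This paper asks whether that reduction survives when leftover stock is observed and can serve as a commitment. Demands are independent, with positive densities on $(0,\infty)$. For one retailer, two-way substitution and log-concave demands, the dynamic game is solved under an explicit bound on the wholesale margin. The bound always holds when the wholesale price equals the production cost. For every finite horizon the subgame perfect equilibrium is then unique, and from any initial stock not above the static Nash levels it repeats those levels. The discounted infinite horizon game has a stationary pure Markov perfect equilibrium of the same form. Repeated static play is shown to fail in some log-concave markets with an arbitrarily small positive wholesale margin. At zero margin it fails when a demand density tends to infinity at zero. For any number of retailers, it is proved subgame perfect over two periods when demands are log-concave, wholesale margins are zero and total substitution rates are below one.

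## 1. Introduction

A manufacturer who sells both directly and through retailers supplies the firms she competes with. When one channel runs out, some of its customers try another, so each stocking decision affects every channel. These decisions recur period after period, and unsold units stay on the shelf.

The usual analysis lets each channel fix a base stock level once and for all, which reduces the problem to a newsvendor game. Hoseininia, Didehvar and Seyyed Esfahani (2009) take this route for a manufacturer and her retailers, and compare simultaneous moves with manufacturer leadership. Their comparison raises a difficulty for the reduction itself. A channel that would gain from leading with a large stock can try to become a leader by overstocking today. Tomorrow its rival sees the leftover and cuts back. The rival may cut back further still, since the customers he turns away drain the surplus. If this manoeuvre pays, the static Nash equilibrium does not describe the dynamic market.

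This paper gives three results on that question, for independent demands with positive densities on $(0,\infty)$.

1. Take one retailer, two-way substitution and log-concave demands, and suppose the wholesale margin satisfies an explicit bound. Then the finite horizon game has exactly one subgame perfect equilibrium, and no channel ever orders above its static level (Proposition 1). At zero wholesale margin this needs no further restriction on costs, substitution rates, demand scales, discounting or the length of the horizon.
2. Neither log-concavity nor the bound can simply be dropped (Proposition 2). In particular, the manufacturer's role as a supplier can make overstocking profitable for the retailer, however small her margin is.
3. With any number of retailers, log-concave demands, zero wholesale margins and total substitution rates below one, static play is subgame perfect over two periods (Proposition 3).

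Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results and Section 5 concludes. Proofs are in the appendices.

## 2. Literature review

Parlar (1988) introduces the one-period game between two substitutable products and proves that its equilibrium is unique. Netessine and Rudi (2003) treat any number of products by a contraction argument. Boyaci (2005) studies a manufacturer who competes with her own retailer, and Hoseininia et al. (2009) add further retailers and Stackelberg leadership. Like Anupindi and Bassok (1999), these two papers pass from an infinite horizon to a single period. Avşar and Baykal-Gürsoy (2002) prove uniqueness within the class of stationary base stock strategies. Netessine, Rudi and Wang (2006) obtain stationary base stock equilibria under several kinds of backordering. Equilibria of this type do not require a channel to respond optimally after seeing that its rival has overstocked.

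That inventory can act as a commitment is an old idea in oligopoly theory; see Saloner (1986). Nagarajan and Rajagopalan (2009) study a multiperiod duopoly that splits a market at random, and find cost conditions under which the two decisions decouple. Caro and Martínez-de-Albéniz (2010) analyze a two-period game with quick response. Fas and Bilgiç (2013) study feedback equilibria of the two-period substitution duopoly and prove uniqueness under additional assumptions on the density.

The closest work is Olsen and Parker (2014). They give conditions under which the stationary equilibrium of an inventory duopoly is also Markov perfect, apply them to stockout-based substitution, and point out that inventory may have a commitment value. For two ordinary competitors, the question studied here is theirs. To our knowledge, three things are new in the present paper: log-concavity alone suffices for such competitors at every horizon; the finite horizon equilibrium is then unique among all subgame perfect equilibria, from every state; and the answer changes when one competitor supplies the other.

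## 3. Modeling assumptions and notations

The market is that of Hoseininia et al. (2009). The manufacturer produces at unit cost $c$ and sells through her channel $m$ at price $p_m>c$. Retailer $r_i$ ($i=1,\dots,n$) buys at $w_i\ge c$ and sells at $p_{r_i}>w_i$. Channel $j$ pays $h_j>0$ per unit left at the end of a period. A fraction $\alpha_{jk}\ge 0$ of its unmet primary demand tries channel $k$, where $\alpha_{jj}=0$ and $\sum_k\alpha_{jk}\le1$. Customers switch at most once, unmet demand is lost, and delivery is immediate.

Primary demands $X_j$ are independent across channels and periods, and their laws do not change over time. Each has a finite mean and a density $f_j$ on $(0,\infty)$ that is continuous and positive there. We write $F_j$ for the distribution function and $\bar F_j=1-F_j$.

Demand is *log-concave* if $\log f_j$ is concave on $(0,\infty)$. Examples are the truncated normal, and the gamma and Weibull with shape at least one. Such a density is bounded and unimodal, $f_j/F_j$ is nonincreasing, and the hazard rate $f_j/\bar F_j$ is nondecreasing (Bagnoli and Bergstrom, 2005). Hence
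$$\bar F_j(u+v)\le \bar F_j(u)\bar F_j(v)\qquad(u,v\ge0).\tag{1}$$
Sums of independent log-concave variables are log-concave (Prékopa, 1973).

In each period the channels observe the vector $x$ of on-hand stocks and simultaneously choose levels $S_j\in[x_j,\bar S]$. The storage limit $\bar S$ is any number larger than all one-period best responses. Total demand and the next state are
$$D_j=X_j+Y_j,\qquad Y_j=\sum_k\alpha_{kj}(X_k-S_k)^+,\qquad x_j'=(S_j-D_j)^+ .$$
The expected profits of the period are
$$\Pi_m=(p_m-c)S_m-(p_m-c+h_m)Ex'_m+\sum_i(w_i-c)(S_{r_i}-Ex'_{r_i}),$$
$$\Pi_{r_i}=(p_{r_i}-w_i)S_{r_i}-(p_{r_i}-w_i+h_{r_i})Ex'_{r_i}.$$
Thus margins are booked when a unit reaches a customer, and terminal stock is valued at cost. Each channel maximizes its total over $T$ periods with discount factor $\delta\in(0,1]$, where $\delta<1$ if $T=\infty$. Strategies may be mixed and may depend on the whole history.

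Dividing $\Pi_j$ by the coefficient of $-Ex_j'$ gives a normalized profit $\pi_j$. Put
$$\beta_m=\frac{p_m-c}{p_m-c+h_m},\qquad \beta_{r_i}=\frac{p_{r_i}-w_i}{p_{r_i}-w_i+h_{r_i}}.$$
For a single retailer $r$ with wholesale price $w$, and $\{i,j\}=\{m,r\}$,
$$\pi_j=\beta_jS_j-Ex_j'+\kappa_j(S_i-Ex_i'),\qquad \kappa_m=\frac{w-c}{p_m-c+h_m},\quad\kappa_r=0.$$
We use the events $A_j=\{D_j<S_j\}$ and $B_j=\{X_j>S_j\}$, and write intersections as products.

## 4. Analysis

### 4.1. The dynamic game and its equilibrium

In Sections 4.1 and 4.2 there is one retailer and $\alpha_{mr},\alpha_{rm}\in(0,1]$. We also assume the following, keeping the name it has in Hoseininia et al. (2009).

*Condition C2.* $p_m-c>\alpha_{mr}(w-c)$.

The first lemma is essentially due to Parlar (1988) and Boyaci (2005).

**Lemma 1.** Each $\pi_j$ is strictly concave in $S_j$, and its maximizer $\psi_j(S_i)$ is positive and decreasing. The one-period game has a unique equilibrium from every state. From the empty state it is the solution $S^*$ of
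$$P(A_j)+\alpha_{ji}\kappa_jP(A_iB_j)=\beta_j\qquad(j=m,r).\tag{2}$$

Put $\sigma=\alpha_{mr}\alpha_{rm}$ and $\tau=\alpha_{mr}\kappa_m$. The next condition continues the numbering of that paper.

*Condition C4.* $\displaystyle \sigma+\tau\left(1+\max\left\{1,\ \frac{h_m}{(p_m-c)\,P(X_r>S_r^*)}\right\}\right)\le1.$

If $w=c$, then C2 and C4 hold automatically. They also allow substantial margins. For example, they hold if both substitution rates are at most $0.3$, $w\le p_m$, and $P(X_r>S_r^*)\ge(1-\beta_m)/2$.

**Proposition 1.** Let demands be log-concave and let C2 and C4 hold.

a. For every finite $T$ the game has exactly one subgame perfect equilibrium. With $t$ periods left, channel $j$ stocks
$$S_j=\max\{x_j,\ R_j^t(x_i)\}.\tag{3}$$
Here $R_j^t$ is Lipschitz, takes values in $(0,S_j^*]$, and equals $S_j^*$ for $x_i\le S_i^*$. In particular, from any state $x\le S^*$ the channels stock $S^*$ in every period.

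b. In this equilibrium, starting from $x_j=S_j^*+e$ with $e\ge0$ and $x_i\le S_i^*$, channel $j$ earns in total at most $h_je$ more than under repeated play of $S^*$.

c. If $t\ge2$ and $x_m>S_m^*$, then $R_r^t(x_m)<\psi_r(x_m)$.

d. If $\delta<1$, the functions $R_j^t$ converge uniformly as $t\to\infty$. With the limits, (3) is a stationary Markov perfect equilibrium of the infinite horizon game.

Part c shows that the equilibrium is not myopic. A retailer who faces an overstocked manufacturer stocks strictly less than a Stackelberg follower would. Part b limits what she gets from this: over any horizon, a surplus unit is worth at most one period's holding cost.

The proof is a backward induction on a system of derivative bounds. A surplus unit takes a bounded amount of profit from the rival over its whole life. This bounds the rival's reaction, and that in turn bounds the value of the unit to its owner. Log-concavity makes the same bounds reappear one period earlier, so they do not deteriorate with the horizon.

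### 4.2. When inventory buys leadership

**Lemma 2.** Let $2\le T<\infty$, and let $j$ be a channel with $\kappa_j=0$ for which $f_j(0+)\in[0,\infty]$ exists. Suppose that at $S^*$
$$\delta\,\alpha_{ij}\,P(A_jB_i)\,|\psi_i'(S_j^*)|\,F_i(S_i^*)\,f_j(0+)>f_{D_j}(S_j^*),\tag{4}$$
where $f_{D_j}$ is the density of $D_j$. Then no subgame perfect equilibrium from a state $x\le S^*$ has the channels stock $S^*$ in every period.

**Proposition 2.** For $2\le T<\infty$, the conclusion of Lemma 2 holds in each of these cases.

a. $w>c$, $\beta_r>\beta_m$, $X_m$ is log-concave, and $X_r$ is exponential with a mean that is small enough given the other data.

b. $w=c$, and $f_j(0+)=\infty$ for at least one channel.

In case a the retailer lives mostly on the manufacturer's overflow. Her wholesale margin makes her willing to send him more customers when he holds more stock, and he exploits this by overstocking. The margin may be arbitrarily small, so the term $P(X_r>S_r^*)$ cannot be removed from C4.

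Propositions 1 and 2b together give an exact boundary. Suppose $w=c$, $2\le T<\infty$, and demands are gamma or Weibull. Then repeated static play is a subgame perfect outcome if and only if both shape parameters are at least one.

### 4.3. An arbitrary number of retailers

Now let $n$ be arbitrary. Assume that demands are log-concave, $w_i=c$ for all $i$, and $\sum_k\alpha_{jk}<1$ for all $j$. Let $\psi_k(S)$ be the one-period best response of channel $k$, and put $\ell_j(s)=E(X_j-s)^+$.

**Lemma 3.** For any two profiles $S$ and $\tilde S$,
$$|\ell_k(\psi_k(S))-\ell_k(\psi_k(\tilde S))|\le\sum_j\alpha_{jk}\,|\ell_j(S_j)-\ell_j(\tilde S_j)|.$$
Consequently the one-period game has a unique equilibrium from every state.

This is a version of the contraction of Netessine and Rudi (2003), measured in expected unmet demand. Let $S^*$ again be the equilibrium from the empty state.

**Proposition 3.** Under these assumptions, for $T=2$ and every initial state $x\le S^*$, stocking $S^*$ in both periods is a subgame perfect outcome.

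## 5. Conclusion and future work

With one retailer and independent log-concave demands, the static reduction is exact at zero wholesale margin and, more generally, under C2 and C4. In finite horizons the base stock policies then need not be assumed, because they are the only equilibrium outcome from low initial stocks. Without a bound on the margin the reduction can fail.

Several questions remain. Condition C4 is sufficient, and we do not claim that it is necessary. Uniqueness is not claimed for the infinite horizon or in Proposition 3. We do not know whether Proposition 3 extends to longer horizons. With several retailers, a surplus in one channel can push another above its static level, and our induction does not cover that case.

## Appendices

### Appendix A: The dynamic equilibrium

**Proof of Lemma 1.** For $S>0$ put
$$\varphi_j^0=F_i(S_i)f_j(S_j),\qquad \varphi_j^1=E[f_j(S_j-Y_j);B_i]=\frac1{\alpha_{ij}}\int_0^{S_j}f_j(u)\,f_i\Big(S_i+\frac{S_j-u}{\alpha_{ij}}\Big)du .$$
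Both are positive and continuous. Writing $\partial_j$ for the derivative in the $j$th coordinate,
$$\partial_jP(A_j)=\varphi_j^0+\varphi_j^1,\qquad \partial_iP(A_j)=\alpha_{ij}\varphi^1_j,\qquad P(A_iB_j)=P(A_i)-F_i(S_i)F_j(S_j).\tag{5}$$
Let $M_j$ be the left side of (2), so that $\partial_j\pi_j=\beta_j-M_j$. Then
$$\partial_jM_j=(1-\alpha_{ji}\kappa_j)\varphi^0_j+\varphi_j^1+\alpha_{ji}^2\kappa_j\varphi_i^1,\qquad \partial_iM_j=\alpha_{ij}\varphi_j^1+\alpha_{ji}\kappa_j\varphi_i^1.\tag{6}$$
By C2, $\alpha_{ji}\kappa_j<\beta_j<1$. So $M_j$ increases strictly in $S_j$, from below $\beta_j$ towards $1$. This gives strict concavity, which excludes mixing, and $\psi_j>0$.

By (6), $-\alpha_{mr}<\psi_r'<0$ and $-1/\alpha_{mr}<\psi_m'<0$. The composition of the two maps $\max\{x_j,\psi_j\}$ therefore strictly shortens distances on $[0,\bar S]$, and has exactly one fixed point. ∎

For the rest of this appendix, assume the hypotheses of Proposition 1. Label the channels 1 and 2 in either order; channel 1 is thought of as holding a surplus. A star means evaluation at $S^*$. Put
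$$a=\alpha_{12},\quad b=\alpha_{21},\quad k=\kappa_1,\quad\kappa=\kappa_2,\quad\beta=\beta_2,\quad q=\bar F_1(S_1^*),\quad\zeta=P(A_1^*\mid B_2^*).$$
At a profile $S$ put
$$e=S_1-S_1^*,\quad C=\{D_1<e\}=\{x_1'>S_1^*\},\quad \lambda=\frac{f_2(S_2)}{F_2(S_2)},\quad \varphi=\varphi^0+\varphi^1,$$
where $\varphi^0=\varphi_2^0$ and $\varphi^1=\varphi_2^1$. Note that $C\subset A_1$ and $A_2B_2=\emptyset$.

**Lemma A1.**

a. For $S>0$, we have $P(A_2B_1)\le P(A_2)P(B_1)$, $\varphi\ge\lambda P(A_2)$, and $(1-P(A_2))\varphi^1\le P(B_1)\varphi$.

b. If $e\ge0$, then $P(B_1)\le q\bar F_1(e)$ and $P(A_1B_1^*)\ge qP(C)$.

c. If $e\ge b(S_2^*-S_2)^+$, then $P(A_1C^cG)\ge\zeta P(C^cG)$ for $G=B_2$ and for $G=B_2^c$.

**Proof.** a. The first claim follows from $P(A_2\mid B_1)\le F_2(S_2)=P(A_2\mid B_1^c)$. The second follows from $\varphi=Ef_2(S_2-Y_2)$ and the monotonicity of $f_2/F_2$. For the third, let $\eta$ be the hazard rate of $X_2$ at $S_2$. Then $\varphi^1\le\eta P(A_2^cB_1)$ and $\varphi^0=\eta P(A_2^cB_1^c)$, so $\varphi^1/\varphi\le P(B_1\mid A_2^c)$.

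b. The first claim is (1). For the second, (1) gives $P(S_1^*<X_1<S_1^*+u)\ge qF_1(u)$. Take $u=e-Y_1$ and average.

c. We must show $P(D_1\ge S_1^*+e,\,G)\le(1-\zeta)P(D_1\ge e,\,G)$. Let $s=\max\{S_2,S_2^*\}$.

Given a value $X_2\le s$, we have $Y_1\le e$. So (1) gives the inequality conditionally, with factor $q\le1-\zeta$.

Given the event $\{X_2>s\}\subset B_2$, write $D_1=\Delta+Z$, where $\Delta=b(S_2^*-S_2)^+\le e$ and $Z=X_1+b(X_2-s)$. The conditional law of $Z$ is log-concave. Since the hazard rate of $X_2$ is nondecreasing, this law gives $[S_1^*,\infty)$ probability at most $1-\zeta$. Apply (1) to it with $u=S_1^*$ and $v=e-\Delta$. ∎

*Constants.* Define
$$\bar g=\kappa+a\beta q,\qquad L=q\,[1-ak(1+\sigma)],\qquad\chi=\frac b{1-b\kappa},$$
$$\rho_0=\frac{aq}{1-\beta}+\frac\kappa\beta,\qquad \bar\rho=\min\{\rho_0,1/b\},\qquad\rho_1=\frac{\bar g}{\beta-b\bar g}.$$
Condition C4 is used only to obtain, for both labelings,
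$$b\bar g<\beta,\qquad \chi\rho_0(1-\beta)\le L,\qquad k\rho_1\le L.\tag{7}$$

If channel 1 is the retailer, then $k=0$, $b\kappa=\tau$, $L=q$, and C4 gives $\sigma+\tau+\tau(1-\beta)/(\beta q)\le1$. This is the second inequality. It implies $\tau/\beta\le1-\sigma$, and hence the first. The third is trivial.

If channel 1 is the manufacturer, then $\kappa=0$, $ak=\tau$, and the three inequalities read
$$\sigma q<1,\qquad \sigma\le1-\tau(1+\sigma),\qquad \tau\le(1-\sigma q)[1-\tau(1+\sigma)].$$
They follow from $q<1$ and $\sigma+2\tau\le1$, since the last product is at least $1-\sigma-\tau$.

*Admissible continuation values.* Define
$$\mathcal B=[0,S_1^*]\times[0,S_2^*],\qquad\Sigma=[S_1^*,\infty)\times[0,S_2^*],\qquad\mathcal D=\{S\in\Sigma:P(A_2)\le\beta\}.$$
The set $\mathcal D$ contains the edge $S_2=0$ of $\Sigma$. Since $P(A_2)$ is nondecreasing in $S$ and $x'\le S$, a profile in $\mathcal D$ leads to a state in $\mathcal D\cup\mathcal B$.

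Let $v_m,v_r$ be Lipschitz functions of the state $y\in\mathbb R_+^2$ that are constant on $\mathcal B$. Call the pair *admissible* if the following hold for both labelings.

**(V1)** The restriction of $v_2$ to $\Sigma$ is $C^1$. On $\Sigma$, the function $N=-\partial_2v_2$ is nonnegative and Lipschitz, and it vanishes when $y_1=S_1^*$ or $y_2=0$. The function $g=\kappa-\delta\,\partial_1v_2$ is at least $\kappa\zeta$ on $\Sigma$. On $\mathcal D$, we have $g\le\kappa+\delta a\beta q$ and $N\le b\bar g$.

**(V2)** With $\lambda$ evaluated at $y_2$, almost everywhere on $\Sigma$,
$$\partial_2N-b\,\partial_1N\ge0,\qquad\partial_1N+\rho_1\partial_2N\ge\rho_1\lambda N.$$
If $b\rho_0\le1$, then also $\rho_0\partial_2N-\partial_1N\ge(\kappa/\beta)\lambda N$ almost everywhere on $\mathcal D$.

**(V3)** $\partial_1v_1\le L$ almost everywhere on $\{y_1>S_1^*\}$. Almost everywhere on $\Sigma$,
$$\partial_1v_1-\rho\,\partial_2v_1\le L-\chi\rho^+N\qquad\text{for all }\rho\in[-\rho_1,\bar\rho].$$

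Here $g$ measures the harm done to channel 2 by a leftover unit of channel 1, and $N$ is the cost of being unable to lower its own stock. On $\mathcal B\setminus\Sigma$ we set $g=\kappa\mathbf 1\{y_1>0\}$ and $N=0$. The zero pair is admissible.

Since $g(x')\ge\kappa\zeta$ on $C$ and $g(x')=\kappa$ almost surely on $A_1C^c$, Lemma A1c gives, whenever $e\ge b(S_2^*-S_2)^+$,
$$E[g(x');B_2]\ge\kappa\zeta P(B_2),\qquad\text{and}\qquad Eg(x')\ge\kappa\zeta\ \text{ if also } S\in\Sigma.\tag{8}$$

**Lemma A2.** Let $(v_m,v_r)$ be admissible, and put $Q_j(S)=\pi_j(S)+\delta Ev_j(x')$. From every state $x$, the one-shot game with payoffs $Q_j$ has exactly one equilibrium, mixed strategies included. It has the form (3), and its payoffs $(v_m^+,v_r^+)$ form an admissible pair.

**Proof.** The next state is a piecewise linear function of $S-X$. So, up to a linear term, $Q_j$ is the convolution of a Lipschitz function with the density $f_1f_2$, which has bounded variation. Thus $Q_j$ has a bounded Lipschitz gradient, which can be computed under the expectation. When $x'$ lies on an axis, derivatives of $v_j$ are taken along that axis. By continuity of $v_1$, the bound $\partial_1v_1\le L$ holds there too.

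*Step 1: the marginal payoff of channel 2.* For $S\in\Sigma$ we have $\partial_2Q_2=\beta-M$, where
$$M=M_0+\delta EN(x'),\qquad M_0=P(A_2)+bH,\qquad H=E[g(x');B_2].$$
Let $\hat g(z)=Eg((z-X_1)^+,0)$. This function is continuous, and by (V1),
$$0\le\hat g(z)\le\kappa F_1(z)+a\beta qF_1(z-S_1^*)\le\bar gF_1(z).\tag{9}$$
Moreover,
$$H=\int_0^\infty\hat g(S_1-bu)f_2(S_2+u)\,du=\int_{S_2}^\infty\hat g(S_1+bS_2-bu)f_2(u)\,du.$$
For $S_2>0$ put
$$J=\int_0^\infty\hat g(S_1-bu)\,(\lambda f_2-f_2')(S_2+u)\,du.$$
Since $f_2/F_2$ is nonincreasing, $f_2'/f_2\le f_2/F_2\le\lambda$ almost everywhere to the right of $S_2$. Also $\int_{S_2}^\infty(\lambda f_2-f_2')=\lambda\bar F_2(S_2)+f_2(S_2)=\lambda$. Hence $0\le J\le\lambda\bar g$.

The two expressions for $H$ give $\partial_2H=\lambda H-J$ and $(b\partial_1-\partial_2)H=f_2(S_2)\hat g(S_1)$. Put $\Phi=\varphi+b\lambda H$ and $\Gamma=H+F_2(S_2)\hat g(S_1)$. Then
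$$\partial_2M_0=\Phi-bJ,\qquad\partial_1M_0=a\varphi^1+\lambda\Gamma-J.\tag{10}$$
By Lemma A1a and (9),
$$\Phi\ge\max\{\varphi,\lambda M_0\},\qquad0\le\Gamma\le\kappa+a\beta qF_1(e).$$

Extend $N$ by zero to $y_1<S_1^*$ and to $y_2<0$, and keep it constant in $y_2$ above $S_2^*$. The extension is Lipschitz, and $EN(x')=EN(S-X)$ on $\Sigma$. So $M$ is $C^1$ where $S_2>0$, and extends in this way across the boundary of $\Sigma$. Because $f_2/F_2$ is nonincreasing, $EN(x')$ inherits the inequalities of (V2) pointwise, the third for $S\in\mathcal D$.

We now derive three inequalities for $M$. First, by (9) and (10),
$$\partial_2M-b\,\partial_1M\ge\varphi-\sigma\varphi^1-bf_2(S_2)\hat g(S_1)\ge(1-b\bar g)\varphi^0>0.\tag{11}$$
Second, $(1+b\rho_1)\bar g=\rho_1\beta$, so $\partial_1M_0+\rho_1\partial_2M_0\ge\rho_1\lambda(M_0-\beta)$. Adding the term in $N$ gives
$$\partial_1M+\rho_1\partial_2M\ge\rho_1\lambda(M-\beta).\tag{12}$$
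Third, suppose $b\rho_0\le1$, $S\in\mathcal D$ and $M\ge\beta$. Then $EN(x')\le b\bar gP(A_2)\le\beta^2$, so $M_0\ge\beta(1-\beta)$. Split
$$\rho_0\Phi=\frac{aq\bar F_1(e)}{1-\beta}\Phi+\frac{aqF_1(e)}{1-\beta}\Phi+\frac\kappa\beta\Phi.$$
By Lemma A1a,b the first term is at least $a\varphi^1$. The second is at least $\lambda a\beta qF_1(e)$, and the third is at least $(\kappa/\beta)\lambda M_0$. Since $(1-b\rho_0)J\ge0$, (10) gives $\rho_0\partial_2M_0-\partial_1M_0\ge(\kappa/\beta)\lambda(M_0-\beta)$. Adding the term in $N$ gives
$$\rho_0\partial_2M-\partial_1M\ge(\kappa/\beta)\lambda(M-\beta).\tag{13}$$

*Step 2: the target level of channel 2.* By (11) and (12), wherever $M\ge\beta$,
$$(1+b\rho_1)\,\partial_2M\ge(1-b\bar g)F_1(S_1^*)f_2(S_2)>0.\tag{14}$$
Also $M(S_1,0)\le b\bar g<\beta$. By (8) and (2),
$$M(S_1,S_2^*)\ge P(A_2^*)+b\kappa\zeta P(B_2^*)=\beta,$$
with equality at $S_1=S_1^*$. So $M(S_1,\cdot)$ crosses $\beta$ exactly once, at a point $R(S_1)\in(0,S_2^*]$, and $R(S_1^*)=S_2^*$.

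The graph of $R$ lies in $\mathcal D$, since $M\ge P(A_2)$. By the implicit function theorem and (11)–(13), $R$ is $C^1$ and
$$-\rho_1\le-R'\le\bar\rho,\qquad -R'<1/b.\tag{15}$$
Set $R=S_2^*$ to the left of $S_1^*$. On $\mathcal B$, $Q_2$ is $\pi_2$ plus a constant, and Lemma 1 applies. Thus, for every $S_1$, the function $Q_2(S_1,\cdot)$ increases strictly on $[0,R(S_1)]$ and decreases strictly on $[R(S_1),S_2^*]$.

*Step 3: channel 1 does not add to a surplus.* Let
$$U=\{S:\ e>0\ \text{ and }\ S_2\ge R(z)\text{ for some }z\in[S_1^*,S_1]\}.$$
We show that $\partial_1Q_1<0$ on $U$. Let $\tilde g$ and $\tilde\zeta$ denote $g$ and $\zeta$ for the opposite labeling. By admissibility, $\partial_1v_1\le0$ for $y_1<S_1^*$ and $\partial_1v_1\le L$ for $y_1>S_1^*$. Therefore
$$\partial_1Q_1\le\Psi:=\beta_1-P(A_1)-aE[\tilde g(x');B_1]+\delta LP(C).$$

On $U$, (15) gives $\Delta=b(S_2^*-S_2)^+<e$. Since $D_1\le D_1^*+\Delta$, the event $A_1$ contains the three disjoint events $A_1^*$, $A_1B_1^*$ and $\{X_1<S_1^*<D_1^*<S_1-\Delta\}$. The last has positive probability, so
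$$P(A_1)>P(A_1^*)+P(A_1B_1^*).\tag{16}$$

We claim that on $U$
$$E[\tilde g(x');B_1]\ge k\,[P(A_2^*B_1^*)-P(A_1B_1^*)-\sigma qP(C)].\tag{17}$$
This is clear if $k=0$. Let $k>0$, so that $\kappa=0$ and $P(A_2^*)=\beta$. We use
$$F_2(S_2)[F_1(S_1)-F_1(S_1^*)]\le P(A_1B_1^*).\tag{18}$$

If $S_2\ge S_2^*$, then (8) for the opposite labeling bounds the left side of (17) below by
$$k\tilde\zeta P(B_1)=kP(A_2^*B_1^*)-k\tilde\zeta\,[F_1(S_1)-F_1(S_1^*)].$$
As $\tilde\zeta\le F_2(S_2)$, (18) gives (17).

If $S_2<S_2^*$, the left side of (17) is $kP(A_2B_1)$. By (5) and (18),
$$P(A_2^*B_1^*)-P(A_2B_1)\le\beta-P(A_2)+P(A_1B_1^*).$$
At the point $(z,R(z))\in\mathcal D$,
$$\beta-P(A_2)=bH+\delta EN(x')\le b\bar g\,[P(CB_2)+P(CB_2^c)]\le\sigma qP(C).$$
Both $P(A_2)$ and $P(C)$ are nondecreasing in $S$, so $\beta-P(A_2)\le\sigma qP(C)$ at $S$ as well. This proves (17).

Combining (2), (16), (17) and Lemma A1b,
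$$\Psi<-(1-ak)P(A_1B_1^*)+(ak\sigma q+L)P(C)\le0\qquad\text{on }U.\tag{19}$$

*Step 4: the one-shot game.* Steps 1–3 apply to both labelings and define target functions $R_1$ and $R_2$. For $S_1\ge S_1^*$, Step 3 with the labels exchanged shows that $Q_2(S_1,\cdot)$ decreases strictly beyond $S_2^*$. So $\max\{x_2,R_2(S_1)\}$ is the unique best response of channel 2 to such an $S_1$.

It follows that $S^*$ is an equilibrium if $x\le S^*$. If $x_1>S_1^*$, put $S_2=\max\{x_2,R_2(x_1)\}$. Then $(S_1,S_2)\in U$ for all $S_1\ge x_1$, so $(x_1,S_2)$ is an equilibrium. Hence (3) is an equilibrium from every state.

Now take any mixed equilibrium, and let $z$ be the top of the support of channel 1. Suppose $z>\max\{x_1,S_1^*\}$. The expected payoff of channel 2 increases strictly up to $\min_{[0,z]}R_2$, so channel 2 never stocks below that level. Then $(z,S_2)\in U$ on its whole support. The expected payoff of channel 1 thus has a negative derivative at $z$, which contradicts the optimality of $z>x_1$.

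So each channel stocks at most $\max\{x_j,S_j^*\}$. If $x_j\ge S_j^*$ for some $j$, that channel stocks $x_j$ and the other has a unique best response. Otherwise Step 2 forces $S^*$. This proves uniqueness.

The equilibrium actions never exceed $\max\{x_j,S_j^*\}$, so their formula defines $v_j^+$ on all of $\mathbb R_+^2$. These functions are Lipschitz and constant on $\mathcal B$.

*Step 5: (V1) and (V2) persist.* For $y\in\Sigma$ the equilibrium profile is $S=(y_1,\max\{y_2,R(y_1)\})$. Since $\partial_2Q_2=0$ on the graph of $R$, the function $v_2^+$ is $C^1$ on $\Sigma$, with gradient $\nabla Q_2(S)$.

The new $N$ is therefore $N^+=(M-\beta)^+$. It is Lipschitz and vanishes on the two edges, and (11)–(13) give (V2). On $\mathcal D$,
$$N^+\le bH+\delta EN(x')\le b\bar g\,[P(B_2)+P(A_2)]\le b\bar g.$$

Differentiation gives $\partial_1Q_2=\kappa-aP(A_2B_1)-Eg(x')$ on $\Sigma$. So the new $g$ is
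$$g^+(y)=(1-\delta)\kappa+\delta\,[aP(A_2B_1)+Eg(x')],$$
evaluated at $S$. By (15) and (8), $g^+\ge\kappa\zeta$. If $y\in\mathcal D$, then $S\in\mathcal D$, and Lemma A1a,b gives $P(A_2B_1)\le\beta q\bar F_1(e)$. Also $Eg(x')\le\kappa+a\beta qF_1(e)$. Hence $g^+\le\kappa+\delta a\beta q$.

*Step 6: (V3) persists.* Let $S\in\Sigma$ with $e>0$ and $S_2\ge R(S_1)$. Let $\rho\in[-\rho_1,\bar\rho]$ and write $d_\rho=\partial_1-\rho\,\partial_2$. Off the event $C$ the next state is in $\mathcal B$, so
$$\begin{aligned}d_\rho Q_1={}&\beta_1-P(A_1)-akP(A_2B_1)+b\rho P(A_1B_2)-k\rho\,(1-P(A_2))\\&+\delta E[d_\rho v_1(x');CB_2^c]+\delta(1-b\rho)E[\partial_1v_1(x');CB_2].\end{aligned}$$
Put $W=P(A_1B_2)-\delta LP(CB_2)\ge0$. Using $b\rho\le1$, (V3), and $\Psi<0$ from (19),
$$d_\rho Q_1\le b\rho W-k\rho\,(1-P(A_2))-\delta\chi\rho^+EN(x').\tag{20}$$

For $\rho<0$ this is at most $k\rho_1\le L$.

For $\rho\ge0$, note that (7) implies $\sigma q\le(1-b\kappa)L$. Using (V1) and $1-P(A_2)\ge P(A_1B_2)$,
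$$1-M_0\ge(1-b\kappa)P(A_1B_2)-\delta\sigma qP(CB_2)\ge(1-b\kappa)W.$$
So (20) is at most
$$\chi\rho(1-M)=\chi\rho(1-\beta)-\chi\rho N^+\le L-\chi\rho N^+.$$

Above the graph of $R$ in $\Sigma$, we have $v_1^+=Q_1$, and these bounds are (V3). Below the graph, $N^+=0$ and $v_1^+(y)=Q_1(y_1,R(y_1))$. There $d_\rho v_1^+=d_{-R'}Q_1\le L$, by (15). Finally, for $y>S^*$ we have $\partial_1v_1^+=\partial_1Q_1<0\le L$. ∎

**Proof of Proposition 1.** a. Start from $v^0=0$. Suppose that after every history with $t$ periods left, equilibrium payoffs equal an admissible pair $v^t$ evaluated at the current state. Then play one period earlier must be an equilibrium of the one-shot game in Lemma A2. That lemma gives existence, uniqueness, the form (3), and an admissible pair $v^{t+1}$.

b. By (V3) the normalized gain is at most $Le$. By (2), $\beta_1\le1-q+akq$, so $L\le(1-ak)q\le1-\beta_1$. The normalizing constant is $h_1/(1-\beta_1)$.

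c. Let channel 2 be the retailer. Step 5 shows that $g>0$ on $\Sigma$ after at least one step of the induction. So $H>0$ when $e>0$, and $P(A_2)<M=\beta$ at the target level.

d. On $\Sigma\cup\mathcal B$,
$$v_2^{t+1}(y)=\max_{y_2\le S_2\le S_2^*}\{\pi_2(S)+\delta Ev_2^t(x')\},\qquad S_1=\max\{y_1,S_1^*\}.$$
This is discounted value iteration with bounded rewards. So the one-shot payoffs $Q_2^t$ converge uniformly on $\Sigma$.

If $R^t(z)\le R^u(z)$, then (14) gives a constant $c_0>0$, independent of $t$, $u$ and $z$, with
$$c_0\int_{R^t(z)}^{R^u(z)}[F_2(s)-F_2(R^t(z))]\,ds\le Q_2^t(z,R^t(z))-Q_2^t(z,R^u(z))\le2\sup_\Sigma|Q_2^t-Q_2^u|.$$
Since $F_2$ is continuous and strictly increasing, $(R^t)$ is uniformly Cauchy.

By dominated convergence, $v_j^t$ tends to the payoff of the limiting stationary strategies, and the best response inequalities pass to the limit. Profits are bounded on $[0,\bar S]^2$, so the one-deviation principle completes the proof. ∎

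### Appendix B: Failure of the static reduction

**Proof of Lemma 2.** Label channel $j$ as 1, and put $b=\alpha_{21}$. In the next-to-last period, let channel 1 deviate from $S_1^*$ to $S_1^*+\varepsilon$. It loses $(f_{D_1}(S_1^*)+o(1))\,\varepsilon^2/2$ in that period.

Put $e=(\varepsilon-D_1)^+$. If $e=0$, the last period is played at $S^*$. If $e>0$, the slope bounds in the proof of Lemma 1 show that the unique last-period equilibrium is
$$\big(S_1^*+e,\ \max\{x_2',\psi_2(S_1^*+e)\}\big).$$
Since $\pi_1$ is nonincreasing in $S_2$, the resulting gain over $\pi_1(S^*)$ is at least $-O(e^2)$.

Fix a small $\eta>0$. On the event $\{\eta<X_2<S_2^*\}$ we have $e=(\varepsilon-X_1)^+$ and $x_2'\le S_2^*-\eta$. For small $\varepsilon$ the gain on this event is $(\Lambda+o(1))e$, where
$$\Lambda=bP(A_1^*B_2^*)\,|\psi_2'(S_1^*)|>0.$$
The expected discounted gain is therefore at least
$$\delta(\Lambda+o(1))\,P(\eta<X_2<S_2^*)\,E(\varepsilon-X_1)^+-O(\varepsilon^2)F_1(\varepsilon).$$
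Now $2E(\varepsilon-X_1)^+/\varepsilon^2\to f_1(0+)$. Under (4), the deviation is profitable when $\eta$ and then $\varepsilon$ are small. ∎

**Proof of Proposition 2.** In case b, the left side of (4) is infinite and the right side is finite.

In case a, take $j=r$, put $b=\alpha_{mr}$, and let the mean $\mu$ of $X_r$ tend to zero. All quantities below are evaluated at $S^*$.

The levels stay bounded, because $P(X_r+X_m<S_l)\le\beta_l$ for $l=m,r$. By (2) and C2, $F_m(S_m)\ge P(A_m)\ge\beta_m-\tau>0$. Also
$$F_r(S_r)F_m(S_m)\le\beta_m,\qquad\beta_r=P(A_r)\le F_r(S_r)F_m(S_m+S_r/b).$$
Hence $P(A_rB_m)\ge\beta_r-\beta_m$ and $F_m(S_m+S_r/b)-F_m(S_m)\ge\beta_r-\beta_m$. Both levels therefore stay in a compact subset of $(0,\infty)$.

It follows that $\varphi_r^0\to0$, while $\varphi_r^1$ stays between two positive constants. So $f_{D_r}(S_r)=\varphi^0_r+\varphi^1_r$ is bounded. By (6),
$$|\psi_m'|\ge\frac{\tau\varphi_r^1}{\sup f_m+b\tau\varphi_r^1},$$
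which stays away from zero because $\tau>0$. Since $f_r(0+)=1/\mu\to\infty$, (4) holds for all small $\mu$. ∎

### Appendix C: Many retailers

**Proof of Lemma 3.** The best response $\psi_k$ solves $P(A_k)=\beta_k$. Fix $j$ with $\alpha_{jk}>0$, and let $Z$ be the overflow into $k$ from channels other than $j$.

Given $Z<S_k$, apply Lemma A1a to the pair $(j,k)$ at levels $(S_j,S_k-Z)$. This part of the lemma uses only independence and log-concavity. The conditional stockout probability of $k$ is at least $\bar F_k(S_k)$, so $\bar F_k(S_k)\varphi^1\le\bar F_j(S_j)\varphi$. For $Z>S_k$ both densities vanish. Averaging over $Z$ and differentiating implicitly gives
$$\bar F_k(\psi_k)\,|\partial_j\psi_k|\le\alpha_{jk}\bar F_j(S_j).$$
Since $\ell_j'=-\bar F_j$, integrating one coordinate at a time proves the inequality.

Replacing $\psi_k$ by $\max\{x_k,\psi_k\}$ preserves it. In the coordinates $\ell_j(S_j)$, the best response map is thus a contraction of a compact box in the sum norm. Strict concavity of each payoff in its own level excludes mixing. ∎

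**Proof of Proposition 3.** Prescribe $S^*$ in the first period, and the unique one-period equilibrium in the second. A downward deviation leaves a state $x'\le S^*$ and gains nothing. Suppose channel $j$ deviates to $S_j^*+\varepsilon$, and put $q=\bar F_j(S_j^*)$.

By (1), applied conditionally on $Y_j$, its first-period loss is
$$\int_0^\varepsilon P(S_j^*\le D_j^*<S_j^*+u)\,du\ge q\int_0^\varepsilon P(D_j^*<u)\,du=q\,Ee,\qquad e=(\varepsilon-D_j^*)^+.$$

If $e=0$, the second period is played at $S^*$. If $e>0$, then $x_j'=S_j^*+e$ and $x_k'\le S_k^*$ for $k\ne j$. Let $S$ be the second-period equilibrium, and put $z_k=|\ell_k(S_k)-\ell_k(S_k^*)|$. Lemma 3 gives
$$z_k\le\sum_i\alpha_{ik}z_i\qquad(k\ne j).\tag{21}$$
If $S_j>x_j'$, this would also hold for $k=j$, and summing would give $z=0$, which is impossible. So $S_j=S_j^*+e$ and $z_j\le qe$.

Summing (21) gives $\sum_{k\ne j}z_k\le z_j+\sum_{i\ne j}(1-\alpha_{ij})z_i$, that is, $\sum_i\alpha_{ij}z_i\le z_j$. The rivals' changes alter $Y_j$ by at most $\sum_i\alpha_{ij}z_i$ in mean absolute value. Hence
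$$\pi_j(S)\le\pi_j(S_j,S_{-j}^*)+qe\le\pi_j(S^*)+qe.$$
The expected discounted gain is at most $\delta q\,Ee$, which does not exceed the loss. ∎
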